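\documentclass[conference,10pt]{IEEEtran}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}

\title{A Short Proof that Correlated Local Noise Approaches the Central-DP Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ users who add correlated noise to their values so that an untrusted server can estimate the sum under pure differential privacy. Pathegama, Avasarala, Cadambe and Ziani showed that the estimation cost can be brought arbitrarily close to that of the best noise added by a trusted server. Their proof depends on the Geng--Viswanath theorem that staircase noise is optimal.

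We give a short, self-contained proof that needs neither the shape nor the existence of an optimal noise law. It takes a weighted geometric mean of an arbitrary central noise density and a product of Laplace densities. The same proof covers vector-valued data under any norm.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ users has a private number $x_i\in\R$, and that a server wishes to estimate $x_1+\dots+x_n$. Under \emph{central} differential privacy \cite{dwork}, the server is trusted with the data and perturbs the sum once. Under \emph{local} differential privacy \cite{kasi}, the users perturb their own values. We study the additive case: the server sees the vector $x+Z$, where the noise $Z=(Z_1,\dots,Z_n)$ is independent of the data, and adds up its entries.

Fix a privacy level $\varepsilon>0$ and a sensitivity $\Delta>0$. Two data vectors are \emph{neighbors} if one is obtained from the other by moving a single entry by at most $\Delta$.

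\begin{definition}\label{def:dp}
We call $x\mapsto x+Z$ an $\varepsilon$-DP mechanism for sensitivity $\Delta$ if
\[
\Pr(x+Z\in A)\le e^{\varepsilon}\Pr(x'+Z\in A)
\]
whenever $x,x'$ are neighbors and $A\subseteq\R^n$ is Borel.
\end{definition}

For a loss function $L$, the cost of the mechanism is $\mathbb{E}\,L(Z_1+\dots+Z_n)$. With independent $Z_i$ and quadratic loss, the best cost is $n$ times the central one. Pathegama, Avasarala, Cadambe and Ziani \cite{pacz} proved that, for a broad class of losses, the gap can be made arbitrarily small once the $Z_i$ may be correlated.

The difficulty is that a good central noise law may use the whole privacy budget on the sum, leaving nothing for the other $n-1$ directions that the server observes. Some budget must be freed at little cost. In \cite{pacz} this is done by invoking the theorem of Geng and Viswanath \cite{gv} that a staircase density is optimal, and then varying $\varepsilon$ in the formula for that density. The staircase theorem has a long proof of its own, which discretizes an arbitrary private law and reduces it to a monotone, geometrically decaying, and finally staircase form. This raises a question.

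\emph{Can the local and central problems be compared without solving either of them?} They can. A weighted geometric mean of two $\varepsilon$-DP densities is again $\varepsilon$-DP, and it is bounded by their sum. The first fact lets us give a small weight to Laplace factors that control all $n$ directions. The second shows, by dominated convergence, that a small weight barely changes the cost.

\subsection{Related work}

The closest work is \cite{pacz}, which contains Theorem~\ref{thm:main} and the only earlier proof of it that we know. From that proof we keep the idea of making the aggregate noise independent of $n-1$ wide Laplace coordinates, and the passage to a limit by dominated convergence. Our contribution is to replace the staircase theorem by a geometric mean. We also dispense with the orthogonal change of basis and the scaling lemma used there.

Noise that cancels in the sum has a longer history. Gaussian schemes of this kind appear in \cite{imtiaz,sabater,allouah,vithana}. For average consensus, Wang et al.\ \cite{wang} use zero-sum randomness to nearly recover centralized accuracy with Gaussian noise, and extend their design to Laplace noise. These results concern particular noise families.

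Geometric interpolation of densities is itself a standard device, for example in annealed importance sampling \cite{neal}. It suits pure DP because privacy is a bound on increments of the log-density, the viewpoint behind the exponential mechanism \cite{mt}. Our proof invokes no result from these papers, only basic measure theory.

\section{Preliminaries}

\subsection{Notation}

All sets, functions and probability laws are Borel. We write $\lambda$ for Lebesgue measure, $e_1,\dots,e_n$ for the standard basis of $\R^n$, and $\sigma(z):=z_1+\dots+z_n$. The linear map
\begin{equation}\label{eq:shear}
z\mapsto(\sigma(z),z_2,\dots,z_n)
\end{equation}
has determinant one, so it preserves Lebesgue measure.

\subsection{Differential privacy}

The differences of neighbors form the symmetric set
\[
T_n^\Delta:=\{\tau e_i:\ |\tau|\le\Delta,\ 1\le i\le n\}.
\]
Thus Definition~\ref{def:dp} asks that the law $P$ of $Z$ obey
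\begin{equation}\label{eq:dp}
P(A)\le e^{\varepsilon}P(A+t)
\end{equation}
for all $A$ and all $t\in T_n^\Delta$. We write $\mathcal{P}_n(\varepsilon,\Delta)$ for the set of such laws. If $P$ has a density $p$, then $P(A+t)=\int_A p(z+t)\,dz$. In that case $P\in\mathcal{P}_n(\varepsilon,\Delta)$ exactly when, for each fixed $t\in T_n^\Delta$,
\begin{equation}\label{eq:density}
p(z)\le e^{\varepsilon}p(z+t)\quad\text{for almost every }z.
\end{equation}
Condition \eqref{eq:density} makes sense for any nonnegative function $p$ and is unaffected by normalization.

\subsection{Cost function}

As in \cite{pacz}, the loss $L:\R\to\R$ is \textbf{(A1)} even, \textbf{(A2)} nondecreasing on $\R_+$, and \textbf{(A3)} at most $\exp(o(|s|))$ as $|s|\to\infty$. A trusted server that adds noise of law $Q$ to the sum is $\varepsilon$-DP exactly when $Q\in\mathcal{P}_1(\varepsilon,\Delta)$. The central benchmark is therefore
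\[
C^*_{\varepsilon,\Delta}(L):=\inf_{Q\in\mathcal{P}_1(\varepsilon,\Delta)}\int_\R L\,dQ .
\]

Throughout, let
\[
g(s):=e^{-\varepsilon|s|/(2\Delta)}.
\]
By the triangle inequality,
\begin{equation}\label{eq:g}
g(s)\le e^{\varepsilon/2}g(s+\tau)\qquad(|\tau|\le\Delta).
\end{equation}
The only consequences of \textbf{(A1)}--\textbf{(A3)} that we need are that $L$ is Borel and
\begin{equation}\label{eq:loss}
\inf L>-\infty,\qquad \int_\R |L(s)|\,g(s)\,ds<\infty .
\end{equation}
In particular $C^*_{\varepsilon,\Delta}(L)$ is finite, since the law with density proportional to $g$ is feasible.

The next fact lets us work with densities. Its short proof is in the Appendix.

\begin{lemma}\label{lem:ac}
Every $Q\in\mathcal{P}_1(\varepsilon,\Delta)$ has a density.
\end{lemma}

\section{The main result}

\begin{theorem}[Pathegama et al.\ \cite{pacz}]\label{thm:main}
Let $n\ge1$ and $\varepsilon,\Delta>0$, and let $L$ satisfy \textbf{(A1)}--\textbf{(A3)}. Every $P\in\mathcal{P}_n(\varepsilon,\Delta)$ has cost
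\begin{equation}\label{eq:lower}
\int_{\R^n}L(\sigma(z))\,P(dz)\ge C^*_{\varepsilon,\Delta}(L).
\end{equation}
Conversely, given $\eta>0$, some $\widetilde P\in\mathcal{P}_n(\varepsilon,\Delta)$ has cost
\begin{equation}\label{eq:upper}
\int_{\R^n}L(\sigma(z))\,\widetilde P(dz)\le C^*_{\varepsilon,\Delta}(L)+\eta.
\end{equation}
\end{theorem}

\begin{proof}[Proof of the lower bound]
This is the usual post-processing argument. Let $Q$ be the law of $\sigma(Z)$ for $Z\sim P$. If $A\subseteq\R$ and $|\tau|\le\Delta$, then \eqref{eq:dp} gives
\[
Q(A)\le e^{\varepsilon}P\big(\sigma^{-1}(A)+\tau e_1\big)=e^{\varepsilon}Q(A+\tau).
\]
So $Q\in\mathcal{P}_1(\varepsilon,\Delta)$, and the left side of \eqref{eq:lower} is $\int L\,dQ$.
\end{proof}

\begin{proof}[Proof of achievability]
Choose any $Q\in\mathcal{P}_1(\varepsilon,\Delta)$ with $\int L\,dQ<C^*_{\varepsilon,\Delta}(L)+\eta$, and let $f$ be its density (Lemma~\ref{lem:ac}). For $0<\theta<1$, writing $s=\sigma(z)$, put
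\begin{equation}\label{eq:construction}
p_\theta(z):=f(s)^{1-\theta}\,\big[g(s)\,g(z_2)\cdots g(z_n)\big]^{\theta}.
\end{equation}

\emph{Privacy.} A shift by $t\in T_n^\Delta$ moves $s$ and at most one of $z_2,\dots,z_n$, each by at most $\Delta$. Hence $z\mapsto f(s)$ satisfies \eqref{eq:density}, because $f$ does and \eqref{eq:shear} preserves null sets. The bracket also satisfies \eqref{eq:density}, by at most two applications of \eqref{eq:g}. Therefore, for almost every $z$,
\[
p_\theta(z)\le e^{(1-\theta)\varepsilon}e^{\theta\varepsilon}\,p_\theta(z+t)=e^{\varepsilon}p_\theta(z+t).
\]

\emph{Cost.} In the coordinates \eqref{eq:shear}, $p_\theta$ is a product of functions of one variable, namely $f^{1-\theta}g^\theta$ and $n-1$ copies of $g^\theta$. Each has a positive, finite integral, since $g>0$ and
\[
f^{1-\theta}g^{\theta}\le f+g .
\]
So $p_\theta$ normalizes to a law $P_\theta\in\mathcal{P}_n(\varepsilon,\Delta)$. Integrating out $z_2,\dots,z_n$ gives
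\begin{equation}\label{eq:ratio}
\int_{\R^n}L(\sigma(z))\,P_\theta(dz)
=\frac{\int_\R L\,f^{1-\theta}g^{\theta}\,ds}{\int_\R f^{1-\theta}g^{\theta}\,ds}.
\end{equation}
As $\theta\downarrow0$, we have $f^{1-\theta}g^\theta\to f$ pointwise. Both integrands on the right are dominated by $(1+|L|)(f+g)$, which is integrable by \eqref{eq:loss} and the choice of $Q$. The ratio thus tends to $\int L\,dQ<C^*_{\varepsilon,\Delta}(L)+\eta$, and $\widetilde P=P_\theta$ satisfies \eqref{eq:upper} for all small $\theta$.
\end{proof}

\begin{remark}
To sample from $P_\theta$, draw $W$ with density proportional to $f^{1-\theta}g^\theta$ and, independently, i.i.d.\ Laplace variables $Z_2,\dots,Z_n$ of scale $2\Delta/(\theta\varepsilon)$. Then set $Z_1=W-Z_2-\dots-Z_n$. By \eqref{eq:ratio}, one value of $\theta$ serves for every $n$.
\end{remark}

\begin{remark}
The staircase theorem is stated under the hypothesis that $L(s+1)/L(s)$ is bounded for large $s$ (Property~2 and Theorem~3 in the arXiv version of \cite{gv}). This does not follow from \textbf{(A1)}--\textbf{(A3)}, as the loss $L(s)=\lfloor\sqrt{|s|}\rfloor!$ shows. The proof above covers such losses with no extra work.
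\end{remark}

\section{Conclusion}

The single formula \eqref{eq:construction} turns any central noise law of finite cost into correlated local noise with the same privacy guarantee and nearly the same cost. The theorem of \cite{pacz} therefore does not depend on the form of the optimal central noise.

This also gives the vector-valued extension that \cite{pacz} suggests approaching through general staircase mechanisms \cite{kulesza}. Let $x_i\in\R^d$, and measure sensitivity in any norm. In the definitions and proofs, take $s$, $\tau$ and each $z_i$ in $\R^d$, read $|s|$ and $|\tau|$ as their norms, and read $\tau e_i$ as the vector with $\tau$ in block $i$ and zeros elsewhere. No step changes. Hence \eqref{eq:lower} and \eqref{eq:upper} hold for every Borel loss $L:\R^d\to\R$ satisfying \eqref{eq:loss}, with no symmetry or monotonicity assumption.

Like \cite{pacz}, we assume that the users can generate the correlated noise out of the server's sight, and we leave aside protocols for doing so.

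\appendices

\section{Proof of Lemma~\ref{lem:ac}}

\begin{proof}
Integrate $Q(A)\le e^\varepsilon Q(A+\tau)$ over $\tau$ in the ball $B=\{|\tau|\le\Delta\}$. By Tonelli's theorem,
\[
\lambda(B)\,Q(A)\le e^{\varepsilon}\int_\R Q(A+\tau)\,d\tau=e^{\varepsilon}\lambda(A).
\]
So $Q$ vanishes on Lebesgue null sets, and the Radon--Nikodym theorem provides a density.
\end{proof}

\end{document}
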